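# Optimal Tomography with Every 2-Design and Log-Free Covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many copies are needed to learn a low-rank quantum state from 2-design measurements. For every 2-design in dimension $d$, including mutually unbiased bases, we show that projected least squares learns a rank-$r$ state to trace-norm error $\epsilon$ from $O(dr^2/\epsilon^2)$ copies. This removes a factor $\log d$ from the known bound and matches the lower bound for nonadaptive single-copy measurements. The main tool is a dimension-free inequality for sums of independent rank-one matrices, which we prove by splitting the sample into a well-behaved part and a small contaminating part. The same method applies to heavy-tailed covariance estimation. For isotropic vectors of norm $O(\sqrt d)$, it shows that the sample covariance attains the Gaussian rate $\sqrt{d/n}$ whenever the marginals have bounded moments of some order $p>2$. Earlier bounds of this kind required $p>4$.

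## 1 Introduction

Many estimators in learning theory are averages of independent rank-one matrices. The general tools for bounding their error are Rudelson's inequality [20] and the matrix Bernstein inequality [23], and both cost a factor $\log d$ in sample size. The factor is sometimes necessary, as when the samples are drawn from an orthonormal basis. For light-tailed samples it is not.

We study two problems that lie between these extremes: (1) **tomography with 2-designs**, where the samples are outcomes of a structured quantum measurement, and (2) **heavy-tailed covariance estimation**, where the samples have only a few bounded moments.

**Tomography with 2-Designs.** A state is a positive semidefinite matrix $\rho\in\mathbb C^{d\times d}$ of trace one. A rank-one measurement is a probability measure $\nu$ on unit vectors with $\int vv^*d\nu=I/d$. Applied to a copy of $\rho$, it returns a vector whose density with respect to $\nu$ is $w(v)=d\,v^*\rho v$. The measure $\nu$ is a *2-design* if, for all Hermitian $A,B$,

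$$\int (v^*Av)(v^*Bv)\,d\nu=\frac{\operatorname{tr}A\operatorname{tr}B+\operatorname{tr}(AB)}{d(d+1)}.\tag{1}$$

Two standard examples are the following.

- A complete set of *mutually unbiased bases* (MUBs) consists of $d+1$ orthonormal bases, with $|\langle v,v'\rangle|^2=1/d$ for vectors in different bases.
- A *symmetric informationally complete* (SIC) measurement consists of $d^2$ vectors, with $|\langle v,v'\rangle|^2=1/(d+1)$ for distinct vectors.

These use, respectively, the fewest bases and the fewest outcomes that can determine an arbitrary state.

Learning a rank-$r$ state to trace-norm error $\epsilon$ from nonadaptive single-copy measurements requires $\Omega(dr^2/\epsilon^2)$ copies [11, 16]. Guţă, Kahn, Kueng and Tropp [10] showed that, for every 2-design, projected least squares succeeds with probability $1-\delta$ once

$$n\gtrsim \frac{dr^2\log(d/\delta)}{\epsilon^2}.\tag{2}$$

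They removed the factor $\log d$ when $\nu$ is uniform on the sphere. Recent work treats Clifford ensembles [9, 25]. In particular, Zhao [25] obtains log-free minimax bounds for periodic Clifford measurements through an analysis of their fourth moments. To our knowledge, it has remained open whether (1) alone gives the optimal rate, even for MUBs and SICs.

The obstacle is that the outcomes can be extremely heavy-tailed. Suppose we measure in a random one of the MUBs and $\rho=ee^*$, where $e$ belongs to one of the bases. Then $d|\langle v,e\rangle|^2$ equals $d$ with probability $1/(d+1)$ and equals $1$ otherwise. Every moment of $\sqrt d\,\langle v,e\rangle$ of order $p>2$ therefore grows with $d$. The rare outcomes cannot be discarded as outliers, because they alone distinguish $e$ from the other vectors in its basis.

**Heavy-Tailed Covariance Estimation.** Here we observe $n$ independent copies of a vector $X$, and estimate $\Sigma=\mathbb EXX^*$ by $\widehat\Sigma=\frac1n\sum_tX_tX_t^*$. We assume only that

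$$\mathbb E|\langle X,y\rangle|^p\le K^p(y^*\Sigma y)^{p/2}\quad\text{for all }y.\tag{3}$$

For $\Sigma=I$ and $n\ge d$, the benchmark is the Gaussian rate $\sqrt{d/n}$, which also holds for log-concave vectors [2]. Vershynin [24] asked how far the tail assumptions can be weakened. After progress in [17, 21], Tikhomirov [22] proved that for $\Sigma=I$, $p>2$ and $n\ge 2d$, with probability at least $1-1/d$,

$$\|\widehat\Sigma-I\|\le C_{p,K}\left[\frac{\max_t\|X_t\|^2}{n}+\Big(\frac dn\Big)^{1-2/p}\log^4\frac nd+\Big(\frac dn\Big)^{1-2/\min(p,4)}\right].\tag{4}$$

For vectors of norm $O(\sqrt d)$, this gives the Gaussian rate only when $p>4$. The dimension-free bounds for $\widehat\Sigma$ in [1, 12] also need $p>4$. At $p=4$ the rate is known for specially designed robust estimators [1, 18].

**Contributions.** We prove two inequalities for sums of independent rank-one matrices. The first replaces the logarithm in the matrix Bernstein inequality by a fourth moment of inner products between independent samples. This moment stays bounded for every 2-design and every state, although the marginal moments do not. It follows that projected least squares is minimax optimal for every 2-design. For MUBs we also find the optimal dependence on $\delta$. The same inequality extends the dimension-free covariance bound to $p=4$.

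The second inequality covers $2<p\le4$. It removes the logarithm in (4), in expectation, and gives the Gaussian rate when the norm is $O(\sqrt d)$.

**Related Techniques.** We use the resolvent barrier of Batson, Spielman and Srivastava [4], which was applied to sample covariance matrices in [8, 21]. Those arguments move the barrier to accommodate each sample. We hold it fixed and set aside the samples that come too close. Treating a heavy-tailed sample as an oracle-selected part plus contamination is a device used for mean estimation by Prasad, Balakrishnan and Ravikumar [19]. The quadratic correction in our update resembles Catoni's [7], and our fourth-moment term resembles the one in Latała's inequality for independent entries [14].

The free probability bounds of [3, 6] also remove logarithms from the leading term. To do so they need the summands and the covariance of the entries to be small by powers of $\log d$. In the MUB example with $n\asymp d$, neither is.

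**Notation and definitions.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the trace norm. The sum of the $r$ largest singular values of $A$ is $\|A\|_{(r)}$. Eigenvalues $\lambda_j(A)$ are in decreasing order, and $A_\pm$ are the positive and negative parts of $A$. The symbol $\lesssim$ hides a universal constant.

Let $X_1,\dots,X_n\in\mathbb C^d$ be independent, and let $(X_t')$ be an independent copy of the sequence. We put

$$Z=\sum_t\big(X_tX_t^*-\mathbb EX_tX_t^*\big),\qquad V=\sum_t\|X_t\|^2X_tX_t^*,\qquad\sigma^2=\|\mathbb EV\|,$$

$$M=\mathbb E\max_t\|X_t\|^2,\qquad\Gamma=\sum_{s,t=1}^n\mathbb E|\langle X_s,X_t'\rangle|^4,\qquad\sigma_*^2=\sup_{\|y\|=1}\sum_t\mathbb E|\langle X_t,y\rangle|^4 .$$

When $\|X_t\|^2\le b$, the matrix Bernstein inequality reads $\mathbb E\|Z\|\lesssim\sigma\sqrt{\log (2d)}+b\log (2d)$.

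## 2 Oracle Pruning

In this section, we state our two matrix inequalities and describe the decomposition behind them. By symmetrization it suffices to bound $\sum_t\xi_tX_tX_t^*$, where the $\xi_t$ are independent uniform signs. Algorithm 1 splits this sum into a retained part and a pruned part. It is used only in the analysis, and our estimators keep every sample.

> **Algorithm 1: Oracle Pruning**
>
> *Input:* vectors $X_t$, signs $\xi_t$, a level $u>0$, and integers $k\ge4$, $m\ge1$.
>
> Set $R^{(1)}=\dots=R^{(m)}=I/u$ and $G=\emptyset$. For $t=1,\dots,n$:
>
> 1. If $X_t=0$, add $t$ to $G$ and go to the next sample.
> 2. Find the least $j$ for which $q:=X_t^*R^{(j)}X_t\le2\|X_t\|^2/u$. If there is none, *prune* $t$ and go to the next sample.
> 3. Add $t$ to $G$, and replace $R^{(j)}$ by $\big((R^{(j)})^{-1}-(\xi_t-kq)X_tX_t^*\big)^{-1}$.
>
> *Return* $G$.

The matrices $R^{(j)}$ always remain positive definite, which bounds the retained part deterministically. The decision to prune $t$ does not use $\xi_t$, so the pruned terms are orthogonal and can be bounded in Frobenius norm.

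It remains to show that few samples are pruned. The correction $kq$ serves this purpose: it makes both $\operatorname{tr}R^k$ and the fourth moment of $X^*RX'$ into supermartingales. With a single matrix $R$ we obtain our first theorem.

**Theorem 1.** *Let $X_1,\dots,X_n$ be independent with finite fourth moments. Then*

$$\mathbb E\|Z\|\lesssim\sigma+\Gamma^{1/4}+M .$$

**Remark:** The dimension does not appear. Some term beyond $\sigma+M$ is necessary. If $n=d$ and the samples are uniform on an orthonormal basis, then $\sigma=M=1$, while $\mathbb E\|Z\|\asymp\log d/\log\log d$.

With $k$ matrices, a sample is pruned only when $k$ unlikely events occur together. This gives a bound in terms of the marginals.

**Theorem 2.** *Let $X_1,\dots,X_n$ be i.i.d. with finite fourth moments. For every integer $k\ge4$,*

$$\mathbb E\|Z\|\lesssim k\big(\sigma+d^{5/k}\sigma_*\big)+k^2M .$$

**Remark:** Theorem 2 is useful when $\sigma_*$ is smaller than $\sigma$ by some power of $d$. In the MUB example $\sigma_*\asymp\sigma$, so tomography needs Theorem 1.

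## 3 Optimal Rates for Standard Estimators

### 3.1 Tomography with 2-Designs

We allow copy $t$ to be measured with its own rank-one measurement $\nu_t$, chosen in advance, and we put $\nu=\frac1n\sum_t\nu_t$. This covers both repeating one measurement and using each of the MUBs equally often. Given the outcomes $v_1,\dots,v_n$, the projected least squares estimator of [10] is

$$\widehat L=\frac{d+1}{n}\sum_{t=1}^nv_tv_t^*-I,\qquad\widehat\rho=\operatorname*{argmin}_{\text{states }\rho'}\|\rho'-\widehat L\|_F .$$

It requires one eigendecomposition and no knowledge of the rank.

**Theorem 3.** *Suppose $\nu$ is a 2-design. Let $\delta\in(0,1/3]$, $n\ge d\log(1/\delta)$ and $1\le r\le d$. For every state $\rho$ we have $\mathbb E\|\widehat L-\rho\|\lesssim\sqrt{d/n}$. Moreover, with probability at least $1-\delta$,*

$$\|\widehat\rho-\rho\|_1\lesssim\sqrt{\frac{d\big(r^2+\sqrt r\log(1/\delta)\big)}{n}}+\sum_{j>r}\lambda_j(\rho).$$

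**Remark:** Lowe and Nayak [16] prove the following lower bound. There is a universal $c>0$ such that, for $d\ge1/c$, $r\le d/3$ and $\epsilon\le c$, any nonadaptive single-copy procedure with trace-norm error at most $\epsilon$ with probability $9/10$ on all states of rank at most $r$ needs

$$n\ge c\,dr^2/\epsilon^2.\tag{5}$$

By monotonicity in $r$, this extends to all $r\le d$ with a smaller $c$. Hence the sample complexity is $\Theta(dr^2/\epsilon^2)$ for *every* 2-design. The same order of copies suffices for failure probabilities as small as $\exp(-r^{3/2})$.

For MUBs we can determine the dependence on the confidence level over a wider range.

**Corollary 1.** *Suppose $\nu$ is uniform on a complete set of MUBs. For a small universal $c>0$, let $d\ge1/c$, $2\le r\le d$, $\epsilon\le c$ and $e^{-d}\le\delta\le1/10$. The number of copies needed to learn every state of rank at most $r$ to trace-norm error $\epsilon$, with probability $1-\delta$, is*

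$$\Theta\left(\frac{d\,\big(r^2+\log(1/\delta)\big)}{\epsilon^2}\right).$$

*The estimator $\widehat\rho$ attains this bound. The upper bound also holds for SIC measurements.*

Exact designs are not essential. We call $\nu$ an *$\eta$-approximate 2-design* if (1) holds up to a factor in $[1-\eta,1+\eta]$ for all $A,B\succeq0$.

**Corollary 2.** *Suppose $\nu$ is an $\eta$-approximate 2-design with $\eta\le1$, and $n\ge d$. For every state of rank at most $r$,*

$$\mathbb E\|\widehat\rho-\rho\|_1\lesssim r\big(\sqrt{d/n}+\eta\big).$$

### 3.2 Heavy-Tailed Covariance Estimation

We now take $X_1,\dots,X_n$ to be i.i.d., real or complex, and begin with four moments.

**Corollary 3.** *Suppose (3) holds with $p=4$. Then*

$$\mathbb E\|\widehat\Sigma-\Sigma\|\lesssim K^2\sqrt{\frac{\|\Sigma\|\operatorname{tr}\Sigma}{n}}+\frac Mn .$$

**Remark:** This is the bound of Abdalla and Zhivotovskiy [1], with $p=4$ in place of $p>4$. It fails for every $p\in(2,4)$, even in one dimension. To see this, let $X^2=\sqrt n$ with probability $n^{-p/4}$ and $X^2=1$ otherwise. Then $K^p\le2$ and $M\le\sqrt n$, but the error is of order $n^{-p/8}$.

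Our last result shows that, in the isotropic case, large norms are the only obstruction below four moments.

**Corollary 4.** *Suppose $\Sigma=I$ and (3) holds for some $p\in(2,4]$. Then*

$$\mathbb E\|\widehat\Sigma-I\|\lesssim\frac1{(p-2)^2}\left[K^{p/2}\Big(\frac Md\Big)^{1-p/4}\sqrt{\frac dn}+\frac Mn\right].$$

*In particular, if $\|X\|\le K\sqrt d$ almost surely and $n\ge d$, then*

$$\mathbb E\|\widehat\Sigma-I\|\lesssim \frac{K^2}{(p-2)^2}\sqrt{\frac dn}.$$

**Remark:** The first term in brackets is a weighted geometric mean of $M/n$ and $K^2(d/n)^{1-2/p}$, so it is at most their sum. Thus the expectation form of (4) holds without its logarithm for all $p\in(2,4]$.

**Discussion.** Table 1 compares our results with (2) and (4). In the last two rows, $\Sigma=I$, $\|X\|=O(\sqrt d)$, and $p$ and $K$ are fixed. The rate $\sqrt{d/n}$ in those rows is already the true order for the uniform distribution on the sphere of radius $\sqrt d$.

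| Setting | Bounds (2) and (4) | This paper |
|---|---|---|
| Copies, any 2-design | $dr^2\log(d/\delta)/\epsilon^2$ | $d(r^2+\sqrt r\log(1/\delta))/\epsilon^2$ |
| Copies, MUBs ($\delta\ge e^{-d}$) | $dr^2\log(d/\delta)/\epsilon^2$ | $d(r^2+\log(1/\delta))/\epsilon^2$ |
| Covariance error, $p=4$ | $\sqrt{d/n}\,\log^4(n/d)$ | $\sqrt{d/n}$ |
| Covariance error, $2<p<4$ | $(d/n)^{1-2/p}\log^4(n/d)$ | $\sqrt{d/n}$ |

*Table 1: Guarantees for projected least squares and the sample covariance.*

## 4 Conclusion

We showed that the 2-design property alone makes projected least squares optimal among nonadaptive single-copy methods for low-rank tomography. The pruning argument behind this result also gives the Gaussian rate for the sample covariance of isotropic vectors of norm $O(\sqrt d)$ with more than two moments.

Two questions remain. We do not know whether the factor $\sqrt r$ multiplying $\log(1/\delta)$ in Theorem 3 is necessary for some 2-design. It would also be useful to have a version of Theorem 1 for summands of high rank, such as those arising from local Pauli measurements.

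## A Proofs

### A.1 Proof of Theorem 1

The proof uses four lemmas. Lemma 1 describes one update of Algorithm 1, and Lemma 2 reduces the problem to bounding the pruned mass. Lemma 3 bounds that mass, and Lemma 4 handles unbounded norms.

For a positive semidefinite operator $D$ on $\mathbb C^d\otimes\mathbb C^d$, define

$$\Phi_D(R)=\operatorname{tr}\big(D\,R^{\otimes2}D\,R^{\otimes2}\big).$$

**Lemma 1.** *Let $R\succ0$, $x\ne0$ and $q=x^*Rx$. Let $k\ge4$ be an integer and $\xi$ a uniform sign. Then $R'=(R^{-1}-(\xi-kq)xx^*)^{-1}$ exists and has the following properties.*

*(a) $0\prec R'\preceq2R$.*

*(b) There is $\gamma\in(0,1]$, depending only on $q$ and $k$, such that $y^*R'y\le y^*Ry+\gamma\xi\,|y^*Rx|^2$ for all $y$.*

*(c) $\mathbb E\operatorname{tr}(R'^{\,k})\le\operatorname{tr}(R^k)$.*

*(d) $\mathbb E\,\Phi_D(R')\le\Phi_D(R)$ for every $D\succeq0$.*

*Proof.* Put $a=1+kq^2$, so that $a^2-q^2\ge1$, and define

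$$z=\frac1{a-\xi q}=\frac{a+\xi q}{a^2-q^2}=\frac{1+\xi q/a}{a-q^2/a}.$$

Since $a-\xi q\ge1-q+4q^2\ge1/2$, we have $0<z\le2$.

Bonami's two-point inequality [5] states that $(\mathbb E|1+\xi h|^k)^{1/k}\le\sqrt{1+(k-1)h^2}$ for real $h$. As $a\ge1$, it gives

$$(\mathbb Ez^k)^{1/k}\le\frac{\sqrt{1+(k-1)q^2}}{1+(k-1)q^2}\le1 .$$

By Jensen's inequality,

$$\mathbb Ez^i\le1\qquad\text{for }0\le i\le k.\tag{6}$$

Let $H=Rxx^*R/q$ and $Q=R-H$. Then $H\succeq0$ has rank one, and $Q\succeq0$ by Cauchy–Schwarz. Since $1-(\xi-kq)q=1/z$, the Sherman–Morrison formula gives

$$R'=R+(z-1)H=Q+zH .$$

This proves (a).

For (b), let $\gamma=1/(a^2-q^2)$. By (6), $z-1\le z-\mathbb Ez=\gamma\xi q$. Multiplying by $y^*Hy=|y^*Rx|^2/q$ gives the claim.

For (c) and (d), it suffices to show that $\operatorname{tr}((Q+zH)^k)$ and $\Phi_D(Q+zH)$ are polynomials in $z$ of degree at most $k$ with nonnegative coefficients. By (6), the expectation of such a polynomial is at most its value at $z=1$.

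For (c), write $H=hh^*$ and expand the power. The word $Q^k$ has nonnegative trace. The trace of every other word is a product of numbers $h^*Q^ih\ge0$.

For (d), write $(Q+zH)^{\otimes2}=T_0+zT_1+z^2T_2$, where

$$T_0=Q\otimes Q,\qquad T_1=Q\otimes H+H\otimes Q,\qquad T_2=H\otimes H .$$

Each $T_i$ is positive semidefinite, and hence so is $DT_iD$. Therefore

$$\Phi_D(Q+zH)=\sum_{i,j=0}^2z^{i+j}\operatorname{tr}(DT_iDT_j)$$

has nonnegative coefficients and degree at most $4\le k$. ∎

Write $R_t^{(j)}$ for the matrices after step $t$. By Lemma 1(a), $0\prec R_t^{(j)}\preceq2^tI/u$. Define the *pruned mass*

$$\Pi=\sum_{t=1}^n\mathbb E\big[\|X_t\|^4\,\mathbb 1\{t\notin G\}\big].$$

**Lemma 2.** *If $\|X_t\|^2\le b$ for all $t$ and $u\ge8kb$, then*

$$\mathbb E\|Z\|\le4mu+\frac{8k\sigma^2}{u}+8\sqrt\Pi .$$

*Proof.* Let $S=\sum_t\xi_tX_tX_t^*$ and $W=\mathbb E\|S\|$. Symmetrization and the contraction principle [15] give $\mathbb E\|Z\|\le2W$ and

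$$\mathbb E\|V\|\le\sigma^2+2\,\mathbb E\Big\|\sum_t\xi_t\|X_t\|^2X_tX_t^*\Big\|\le\sigma^2+2bW .\tag{7}$$

Let $q_t$ be the value of $q$ used at step $t\in G$, with $q_t=0$ if $X_t=0$. Adding the inverses of the final matrices gives

$$0\prec\sum_{j=1}^m\big(R_n^{(j)}\big)^{-1}=mu\,I-\sum_{t\in G}(\xi_t-kq_t)X_tX_t^* .$$

Since $q_t\le2\|X_t\|^2/u$ on $G$, it follows that

$$S\preceq mu\,I+\frac{2k}{u}V+B,\qquad\text{where }B=\sum_{t\notin G}\xi_tX_tX_t^* .$$

The event $\{t\notin G\}$ depends only on the vectors and on $\xi_1,\dots,\xi_{t-1}$. Conditionally on the vectors, the terms of $B$ are therefore martingale differences, and $\mathbb E\|B\|_F^2=\Pi$.

Running the algorithm with the signs $-\xi_t$ gives the same upper bound for $-S$, with a matrix $B'$ distributed as $B$. Hence

$$\|S\|\le mu+\frac{2k}{u}\|V\|+\|B\|_F+\|B'\|_F .$$

Taking expectations and using (7),

$$W\le mu+\frac{2k\sigma^2}{u}+\frac{4kb}{u}W+2\sqrt\Pi .$$

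Here $W$ is finite and $4kb/u\le1/2$, so rearranging proves the lemma. ∎

**Lemma 3.** *If $m=1$ and $k=4$, then $\Pi\le\Gamma/(2u^2)$.*

*Proof.* We drop the superscript on $R_t$. Let $C_t=\mathbb E(X_tX_t^*)^{\otimes2}$ and $D_s=\sum_{t\ge s}C_t$, with $D_{n+1}=0$. For a fixed Hermitian $R$, put

$$f_{s,t}(R)=\operatorname{tr}\big(C_sR^{\otimes2}C_tR^{\otimes2}\big)=\mathbb E|X_s^*RX_t'|^4 .$$

These numbers are nonnegative and symmetric in $s,t$, and $\Phi_{D_s}=\sum_{i,j\ge s}f_{i,j}$.

Condition on the first $s-1$ steps and on $X_s$. Then either $R_s=R_{s-1}$, or Lemma 1(d) applies. In both cases,

$$\mathbb E\,\Phi_{D_{s+1}}(R_s)\le\mathbb E\,\Phi_{D_{s+1}}(R_{s-1})\le\mathbb E\,\Phi_{D_s}(R_{s-1})-2\sum_{t>s}\mathbb Ef_{s,t}(R_{s-1}).$$

Sum this over $s$. We have $\Phi_{D_1}(R_0)=\Gamma/u^4$, and $R_{s-1},X_s,X_t$ are independent for $s<t$. Thus

$$\sum_{s<t}\mathbb E|X_t^*R_{s-1}X_s|^4\le\frac{\Gamma}{2u^4}.\tag{8}$$

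Next, iterating Lemma 1(b) with $y=X_t$ gives

$$X_t^*R_{t-1}X_t\le\frac{\|X_t\|^2}{u}+N_t,\qquad N_t=\sum_{s<t}\gamma_s\xi_s\,|X_t^*R_{s-1}X_s|^2 .$$

Here $\gamma_s\in[0,1]$, with $\gamma_s=0$ when step $s$ makes no update. Both $\gamma_s$ and $R_{s-1}$ are determined by the vectors and by $\xi_1,\dots,\xi_{s-1}$. The terms of $N_t$ are therefore orthogonal, and

$$\mathbb EN_t^2\le\sum_{s<t}\mathbb E|X_t^*R_{s-1}X_s|^4 .$$

If $t$ is pruned, then $N_t>\|X_t\|^2/u$. Hence $\|X_t\|^4\mathbb 1\{t\notin G\}\le u^2N_t^2$. Summing over $t$ and using (8) proves the lemma. ∎

**Lemma 4.** *Suppose $0<M<\infty$. Let $\widetilde X_t=X_t\mathbb 1\{\|X_t\|^2\le2M\}$, and define $\widetilde Z$ from these vectors as $Z$ is defined from the $X_t$. Then $\mathbb E\|Z\|\le\mathbb E\|\widetilde Z\|+4M$.*

*Proof.* Let $Y_t=\|X_t\|^2$. By Markov's inequality, $\mathbb P(\max_tY_t\le2M)\ge1/2$. The events "$t$ is the only index with $Y_t>2M$" are disjoint, so independence gives

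$$M\ge\sum_t\mathbb E\big[Y_t\mathbb 1\{Y_t>2M\}\big]\,\mathbb P\Big(\max_{s\ne t}Y_s\le2M\Big)\ge\frac12\sum_t\mathbb E\big[Y_t\mathbb 1\{Y_t>2M\}\big].$$

By the triangle inequality, $\mathbb E\|Z-\widetilde Z\|\le2\sum_t\mathbb E[Y_t\mathbb 1\{Y_t>2M\}]\le4M$. ∎

We now complete the proof of Theorem 1. The case $M=0$ is trivial. Truncation does not increase $\sigma$, $\Gamma$ or $\sigma_*$, so by Lemma 4 we may assume $\|X_t\|^2\le b:=2M$. Take $m=1$, $k=4$ and $u=\sigma+\Gamma^{1/4}+32b$. Lemmas 2 and 3 give

$$\mathbb E\|Z\|\le4u+\frac{32\sigma^2}{u}+\frac{8\sqrt\Gamma}{u}\lesssim\sigma+\Gamma^{1/4}+M.\qquad∎$$

### A.2 Proof of Theorem 2

As above, we may assume $M>0$ and $\|X_t\|^2\le b:=2M$. Run Algorithm 1 with

$$m=k,\qquad u=\sigma+4d^{5/k}\sigma_*+8kb .$$

We will show that $\Pi\le2\sigma^2$. Lemma 2 then gives $\mathbb E\|Z\|\lesssim ku$, as required. Let $\mathcal F_t$ be generated by $(X_s,\xi_s)_{s\le t}$.

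**Controlling the resolvents.** By Lemma 1(c), $\sum_j\operatorname{tr}\big((uR_t^{(j)})^k\big)$ is a nonnegative supermartingale starting at $kd$. Put $\Lambda=2d^{2/k}$. Let $\tau$ be the first $t$ with $\max_j\|R_t^{(j)}\|>\Lambda/u$, and let $\tau=\infty$ if there is none. The maximal inequality gives

$$\mathbb P(\tau\le n)\le kd/\Lambda^k\le1/d.\tag{9}$$

**Controlling a fixed direction.** Fix a unit vector $y$. Let $\gamma_s^{(j)}$ be the coefficient in Lemma 1(b) if step $s$ updates matrix $j$, and zero otherwise. It is determined by $\mathcal F_{s-1}$ and $X_s$. Define the martingales

$$N_t^{(j)}=u\sum_{s\le\min(t,\tau)}\gamma_s^{(j)}\xi_s\,|y^*R_{s-1}^{(j)}X_s|^2,\qquad j=1,\dots,k .$$

When $s\le\tau$ we have $\|R_{s-1}^{(j)}y\|\le\Lambda/u$. The samples are i.i.d., so each increment has conditional second moment at most $\theta/n$, where

$$\theta=\Lambda^4\sigma_*^2/u^2\le d^{-2/k}.$$

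For $J\subseteq\{1,\dots,k\}$, put $P_t^J=\prod_{j\in J}(N_t^{(j)})^2$, with $P_t^\emptyset=1$. At each step at most one of the martingales moves. Therefore

$$P_t^J-P_{t-1}^J=\sum_{j\in J}\Big[(N_t^{(j)})^2-(N_{t-1}^{(j)})^2\Big]P_{t-1}^{J\setminus\{j\}},$$

and taking conditional expectations,

$$\mathbb E[P_t^J\mid\mathcal F_{t-1}]\le P_{t-1}^J+\frac\theta n\sum_{j\in J}P_{t-1}^{J\setminus\{j\}} .$$

Since $a^\ell+\ell h\,a^{\ell-1}\le(a+h)^\ell$ for $a,h\ge0$, induction on $t$ gives $\mathbb EP_t^J\le(\theta t/n)^{|J|}$ for all $J$.

Suppose $\tau=\infty$ and $y^*R_t^{(j)}y>2/u$ for every $j$. Lemma 1(b) then implies $N_t^{(j)}>1$ for every $j$. By Markov's inequality and (9),

$$\mathbb P\Big(\min_jy^*R_t^{(j)}y>2/u\Big)\le\theta^k+\frac1d\le\frac2d.\tag{10}$$

**Controlling the pruned mass.** The vector $X_t$ is independent of $\mathcal F_{t-1}$. When $X_t\neq0$, we may therefore apply (10) at time $t-1$ with $y=X_t/\|X_t\|$. This gives

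$$\Pi\le\frac2d\sum_t\mathbb E\|X_t\|^4=\frac2d\operatorname{tr}\mathbb EV\le2\sigma^2.\qquad∎$$

### A.3 Proof of Theorem 3

We apply Theorem 1 with $X_t=v_t$. The average of the laws of the $v_t$ is $w\,d\nu$. By (1), for every unit vector $y$,

$$\int w\,vv^*d\nu=\frac{I+\rho}{d+1},\qquad\int w^2d\nu\le\frac{2d}{d+1},\qquad\int|\langle v,y\rangle|^4d\nu=\frac2{d(d+1)}.\tag{11}$$

The first identity shows that $\widehat L-\rho=\frac{d+1}{n}Z$.

**Controlling the expectation.** We have $M=1$ and $\sigma^2\le2n/(d+1)$. For $\Gamma$, we use $w(v)w(v')\le\frac12(w(v)^2+w(v')^2)$ and symmetry:

$$\begin{aligned}
\Gamma&=n^2\iint w(v)w(v')\,|\langle v,v'\rangle|^4\,d\nu(v')\,d\nu(v)\\
&\le n^2\int w(v)^2\left(\int|\langle v,v'\rangle|^4d\nu(v')\right)d\nu(v)\le\frac{4n^2}{(d+1)^2}.
\end{aligned}$$

As $n\ge d$, Theorem 1 gives $\mathbb E\|Z\|\lesssim\sqrt{n/d}$. This proves the first claim.

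**Controlling the deviation.** We have

$$\|Z\|_{(r)}=\sup_A\sum_t\big(v_t^*Av_t-\mathbb Ev_t^*Av_t\big),$$

where $A$ ranges over Hermitian matrices with $\|A\|\le1$ and $\|A\|_1\le r$. The summands are independent, centered and bounded by $2$ in absolute value.

Let $s^2=\sup_A\sum_t\operatorname{Var}(v_t^*Av_t)$ and $x=\log(1/\delta)$. Talagrand's inequality for independent summands [13] states that, with probability at least $1-e^{-x}$,

$$\|Z\|_{(r)}\le2\,\mathbb E\|Z\|_{(r)}+C\big(s\sqrt x+x\big).$$

Since $\mathbb E\|Z\|_{(r)}\le r\,\mathbb E\|Z\|$ and $n\ge dx$, on this event

$$\|\widehat L-\rho\|_{(r)}\lesssim\sqrt{\frac{d(r^2+x)}{n}}+\frac dn\,s\sqrt x.\tag{12}$$

To bound $s$, let $g(v)=v^*Av-\operatorname{tr}(A)/d$. Then $|g|\le2$. Since $\|A\|_F^2\le r$, identity (1) gives

$$\int g^2d\nu\le\frac r{d(d+1)}.\tag{13}$$

By Cauchy–Schwarz and (11),

$$\sum_t\operatorname{Var}(v_t^*Av_t)\le n\int wg^2d\nu\le2n\int w|g|\,d\nu\le\frac{2\sqrt{2r}\,n}{d+1}.\tag{14}$$

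Substituting into (12) yields $\|\widehat L-\rho\|_{(r)}\lesssim\sqrt{d(r^2+\sqrt r\,x)/n}$. The theorem now follows from the next lemma, which refines the operator-norm conversion used in [10]. ∎

**Lemma 5.** *With $\Delta=\widehat L-\rho$, we have $\|\widehat\rho-\rho\|_1\le4\|\Delta\|_{(r)}+2\sum_{j>r}\lambda_j(\rho)$.*

*Proof.* The Frobenius projection onto states is $\widehat\rho=(\widehat L-hI)_+$, where $h$ is chosen so that the trace is one. Since $\operatorname{tr}\widehat L=1$, we have $h\ge0$. Let $\ell$ be the rank of $\widehat\rho$. As $\widehat\rho-\rho$ has trace zero,

$$\tfrac12\|\widehat\rho-\rho\|_1=\operatorname{tr}(\rho-\widehat\rho)_+=\operatorname{tr}(\widehat\rho-\rho)_+ .$$

*Case 1: $\ell\ge r$.* Let $P$ project onto the range of $\widehat\rho$. Then

$$1=\operatorname{tr}(P\widehat L)-\ell h\le1+\|\Delta\|_{(\ell)}-\ell h,$$

so $h\le\|\Delta\|_{(\ell)}/\ell\le\|\Delta\|_{(r)}/r$.

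We have both $\rho-\widehat\rho\preceq hI-\Delta$ and $\rho-\widehat\rho\preceq\rho$. Use the first inequality for the top $r$ eigenvalues and the second for the rest. This gives

$$\operatorname{tr}(\rho-\widehat\rho)_+\le rh+\|\Delta\|_{(r)}+\sum_{j>r}\lambda_j(\rho)\le2\|\Delta\|_{(r)}+\sum_{j>r}\lambda_j(\rho).$$

*Case 2: $\ell<r$.* Since $\widehat\rho-\rho\preceq\widehat\rho$, the matrix $\widehat\rho-\rho$ has fewer than $r$ positive eigenvalues. Since $\widehat\rho\preceq\widehat L_+$, we also have $\widehat\rho-\rho\preceq\Delta+\widehat L_-$. Finally, $-\widehat L\preceq-\Delta$ implies $\|\widehat L_-\|_{(r)}\le\|\Delta\|_{(r)}$. Hence $\operatorname{tr}(\widehat\rho-\rho)_+\le2\|\Delta\|_{(r)}$. ∎

## B Additional Proofs

### B.1 Proof of Corollary 1

**Upper bound.** For both MUBs and SICs, $\nu$ is uniform on $N$ vectors $y_1,\dots,y_N$, where $d^2\le N\le d(d+1)$ and $|\langle y_i,y_j\rangle|\le d^{-1/2}$ for $i\ne j$. We use this to improve (14).

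Put $g_i=g(y_i)$. Then $|g_i|\le2$, and $\sum_ig_i^2\le r$ by (13). The matrix $\sum_ig_i^2y_iy_i^*$ has the same norm as the Gram matrix $(g_ig_j\langle y_i,y_j\rangle)_{i,j}$. The diagonal part of this Gram matrix has norm at most $4$, and its off-diagonal part has Frobenius norm at most $r/\sqrt d$. Therefore

$$\int wg^2d\nu=\frac dN\operatorname{tr}\Big(\rho\sum_ig_i^2y_iy_i^*\Big)\le\frac1d\Big(4+\frac r{\sqrt d}\Big).$$

Thus $s^2\le(n/d)(4+r/\sqrt d)$. Since $x\le d$, we have $rx/\sqrt d\le r\sqrt x\le r^2+x$. Inequality (12) and Lemma 5 now give

$$\|\widehat\rho-\rho\|_1\lesssim\sqrt{d(r^2+x)/n}$$

with probability at least $1-\delta$. The condition $n\ge dx$ holds at the claimed sample size.

**Lower bound.** The term $dr^2/\epsilon^2$ comes from (5). For the other term, take two vectors $e_1,e_2$ from the same basis, and for $\epsilon\le1/4$ let

$$\rho_\pm=(\tfrac12\pm\epsilon)e_1e_1^*+(\tfrac12\mp\epsilon)e_2e_2^* .$$

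These states are $4\epsilon$ apart in trace norm. A successful estimator therefore gives a test between them with both error probabilities at most $\delta$.

The two outcome densities differ only at $e_1$ and $e_2$. The Kullback–Leibler divergence between the laws of the whole sample is thus

$$\mathrm{KL}=\frac n{d+1}\cdot2\epsilon\log\frac{1+2\epsilon}{1-2\epsilon}\le\frac{16n\epsilon^2}{d+1}.$$

The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $\mathrm{KL}\ge\log(1/(4\delta))$. As $\delta\le1/10$, this gives $n\gtrsim d\log(1/\delta)/\epsilon^2$. ∎

### B.2 Proof of Corollary 2

The three relations in (11) use (1) only with positive semidefinite matrices. They remain valid as upper bounds after multiplication by $1+\eta\le2$. Theorem 1 therefore gives $\mathbb E\|\widehat L-\mathbb E\widehat L\|\lesssim\sqrt{d/n}$ as before.

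For a unit vector $y$, the approximate form of (1) with $A=\rho$ and $B=yy^*$ gives

$$|y^*(\mathbb E\widehat L-\rho)y|\le\eta(1+y^*\rho y)\le2\eta .$$

Hence $\mathbb E\|\widehat L-\rho\|\lesssim\sqrt{d/n}+\eta$. Lemma 5 does not use the design property, and $\|\Delta\|_{(r)}\le r\|\Delta\|$, so the claim follows. ∎

### B.3 Proof of Corollary 3

Let $A\succeq0$. Expanding $A$ in its eigenbasis and applying Minkowski's inequality and (3) gives

$$\big(\mathbb E(X^*AX)^{p/2}\big)^{2/p}\le K^2\operatorname{tr}(A\Sigma).\tag{15}$$

This holds for every $p\ge2$ for which (3) does. Now take $p=4$. Cauchy–Schwarz and (15) with $A=I$ give

$$\sigma^2=n\sup_{\|y\|=1}\mathbb E\big[\|X\|^2|\langle X,y\rangle|^2\big]\le nK^4\|\Sigma\|\operatorname{tr}\Sigma .$$

Applying (3) to $X'$ and then (15) with $A=\Sigma$ gives

$$\Gamma\le n^2K^4\,\mathbb E(X^*\Sigma X)^2\le n^2K^8\big(\operatorname{tr}(\Sigma^2)\big)^2\le\big(nK^4\|\Sigma\|\operatorname{tr}\Sigma\big)^2 .$$

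Substituting both bounds into Theorem 1 and dividing by $n$ proves the corollary. ∎

### B.4 Proof of Corollary 4

Let $b=2M$, which is finite because $M\le nd$. By Lemma 4, it suffices to bound $\mathbb E\|\widetilde Z\|$. We write $\widetilde\sigma$ and $\widetilde\sigma_*$ for the parameters of the truncated vectors.

Fix a unit vector $y$. By (15), $\mathbb E\|X\|^p\le K^pd^{p/2}$. Hölder's inequality then gives

$$\mathbb E\big[\|\widetilde X\|^2|\langle\widetilde X,y\rangle|^2\big]\le b^{2-p/2}\,\mathbb E\big[\|X\|^{p-2}|\langle X,y\rangle|^2\big]\le b^{2-p/2}K^pd^{p/2-1}.$$

Similarly,

$$\mathbb E|\langle\widetilde X,y\rangle|^4\le b^{2-p/2}\,\mathbb E|\langle X,y\rangle|^p\le b^{2-p/2}K^p .$$

Choose $k=\lceil20/(p-2)\rceil$, so that $d^{10/k}\le d^{p/2-1}$. Then both $\widetilde\sigma$ and $d^{5/k}\widetilde\sigma_*$ are at most

$$\sqrt{nb^{2-p/2}K^pd^{p/2-1}}=K^{p/2}\Big(\frac bd\Big)^{1-p/4}\sqrt{nd}.$$

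Theorem 2 applied to the truncated vectors gives the first claim. The second follows from $M\le K^2d$ and $n\ge d$. ∎
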